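\documentclass[11pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\sunam}{\mathbf{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\begin{document}

\title[Votewise rules under all metrics]{Homogeneity and consistency of votewise rules under all metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A votewise rule is assembled from a consensus, a metric on rankings and a norm. Elkind, Faliszewski and Slinko, and then Hadjibeyli and Wilson, gave sufficient conditions for such a rule to be homogeneous, consistent or continuous. We find necessary and sufficient conditions for homogeneity and for consistency to hold under every metric, neutral or not. We assume at least three candidates, symmetric monotone norms, and an anonymous consensus that is \emph{proper}: identical votes always form a consensus, and two voters form one only if both agree with its outcome.

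For a fixed candidate set and an $\ell^p$ norm with $p<\infty$, the rule is homogeneous for every metric if and only if the consensus is closed under deleting and cloning single voters. It is then also continuous. For these consensuses, with the number of candidates unbounded, we determine the norms that always give homogeneity, and those that always give homogeneity together with continuity.

Finally, again with the number of candidates unbounded, the rule is consistent for every metric if and only if the consensus is unanimity and the norm is $\ell^p$ with $1\leq p<\infty$.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

Many voting rules can be described by naming the elections whose result is beyond dispute, and then deciding every other election in the same way as the nearest undisputed one. This is \emph{distance rationalization}. The work of Nitzan, Lerer and Campbell \cite{Nitz1981, LeNi1985, CaNi1986} shows that nearly any rule has such a description, so the method is informative only when the distance is restricted. The best studied restriction is to the \emph{votewise} distances $d^N$ of Elkind, Faliszewski and Slinko \cite{EFS2015}. Here a metric $d$ measures how far each vote moves, and a norm $N$ combines these numbers. With a consensus $\cons$ we obtain a rule $\R(\cons,d^N)$. The rules of Borda, Kemeny and Dodgson all arise in this way.

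It is useful to know which choices of $\cons$ and $N$ guarantee a given axiom, because $d$ can then be chosen freely to suit the application. Elkind, Faliszewski and Slinko proved continuity, consistency and homogeneity results for unanimity consensuses with $\ell^p$ norms \cite[Thms 6--8]{EFS2015}. They also studied homogeneity for the $\ell^\infty$ norm and the majority consensus \cite{EFS2011, EFS2015}. The most general conditions that we know are those of Hadjibeyli and Wilson \cite[Section 6]{HW}, which rest on their Votewise Minimizer Property (VMP). Those authors knew no consensus other than unanimity on the top $s$ candidates, denoted $\sunam^s$, that has this property in general. Guided by examples such as the failure of homogeneity for Dodgson's rule \cite{Fish1977}, they suggested that votewise distances are best paired with consensuses having the VMP, but they did not prove a converse.

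\subsection{Our contribution} \label{ss:contrib}

We replace the sufficient conditions of \cite[Section 6]{HW} by characterizations. Section~\ref{s:defs} fixes the setting: at least three candidates, anonymous consensuses, and symmetric norms that are monotone in the positive orthant. Our necessity results assume that the axiom holds for every metric on rankings, including non-neutral ones. They also assume that the consensus is \emph{proper}. This restricts only elections with identical votes and elections with two voters, and it holds for the unanimity, majority and Condorcet consensuses. We do not assume that the consensus is neutral, homogeneous or consistent, or that the norms used for different numbers of voters are related.

In Section~\ref{s:hered} we extend the positive results on homogeneity and continuity from the VMP to the larger class of \emph{hereditary} consensuses, those closed under deleting and cloning single voters. In Section~\ref{s:homog} we prove that no further extension is possible for $\ell^p$ with $p<\infty$: on each fixed candidate set, a proper consensus gives a homogeneous rule for every metric if and only if it is hereditary (Theorem~\ref{thm:homog}). Thus the defect of Dodgson's rule appears, under some metric, as soon as a proper consensus tolerates one dissenting voter in one election.

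Results about the norm need candidate sets of unbounded size. In Section~\ref{s:norms} we find, for proper hereditary consensuses, all norms that guarantee homogeneity, and all that guarantee homogeneity and continuity together (Theorem~\ref{thm:norms}). Our main result, Theorem~\ref{thm:consist} in Section~\ref{s:consist}, lets the consensus and the norm vary at once. A proper consensus and a norm guarantee consistency if and only if they are $\sunam^s$ and $\ell^p$ with $1\leq p<\infty$. The ``if'' part is known. The ``only if'' part shows that the VMP is necessary here, and also that it is not sufficient: the consistency statement of \cite{HW} for general homogeneous norms fails, as do its corollaries on consistency and continuity at $p=\infty$ (Example~\ref{eg:infty}).

\section{Basic definitions} \label{s:defs}

We follow the terminology of \cite{HW}. Everything we consider is anonymous, so we record only how many voters cast each vote.

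\begin{defn}
Let $C$ be a set of $m\geq 3$ candidates and let $1\leq s\leq m$. Let $L$ be the set of rankings of $C$. An \hl{outcome} is an ordered list of $s$ distinct candidates, and $O$ is the set of outcomes. For $t\in L$, the outcome $[t]$ lists the first $s$ candidates of $t$. The \hl{block} of $r\in O$ is $T_r=\{t\in L: [t]=r\}$. There are at least $m$ blocks, each of size $(m-s)!$.

An \hl{election} is a nonempty finite multiset of rankings, written $x=t_1+\dots+t_n=\sum_t x_t\,t$. Its \hl{size} is $|x|=n$, its support is $\supp x=\{t:x_t>0\}$, and $x(r)$ is the number of its votes in $T_r$. We say that $x$ is \hl{on} $S\subseteq L$ if $\supp x\subseteq S$, and \hl{constant} if $x=nt$ for some $t$.
\end{defn}

\begin{defn}
A \hl{rule} $R$ assigns a nonempty set of outcomes, the winners, to each election. It is
\begin{itemize}
\item \hl{homogeneous} if $R(kx)=R(x)$ for all $x$ and all $k\geq 1$;
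\item \hl{consistent} if $R(x+x')=R(x)\cap R(x')$ whenever this intersection is nonempty;
\item \hl{continuous} if $R(x)=\{r\}$ implies, for each $x'$, that $R(kx+x')=\{r\}$ for all large $k$.
\end{itemize}
\end{defn}

The last two axioms are those of Young \cite{Youn1975}. Consistency implies homogeneity.

\subsection{Consensus}

\begin{defn}
A \hl{consensus} $\cons$ is a family $(\cons_r)_{r\in O}$ of pairwise disjoint sets of elections, whose members are the \hl{consensus elections}. It is \hl{unanimous at size $n$} if, for every $r$, each election of size $n$ in $\cons_r$ is on $T_r$. It is \hl{unanimous} if this holds at every size. It is \hl{proper} if
\begin{enumerate}
\item[(P1)] $nt\in\cons_{[t]}$ for all $t\in L$ and $n\geq 1$;
\item[(P2)] $\cons$ is unanimous at size $2$.
\end{enumerate}
\end{defn}

\begin{eg} \label{eg:standard}
The largest unanimous consensus is $\sunam^s$, for which $\sunam^s_r$ consists of all elections on $T_r$. For $1/2\leq\alpha<1$, the qualified majority consensus requires $x(r)>\alpha|x|$. The qualified Condorcet consensus requires that each candidate listed in $r$ be ranked above each other candidate not listed before it by more than $\alpha|x|$ voters. All of these are proper. The last two kinds are not unanimous.
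\end{eg}

\subsection{Distances}

\begin{defn}
A \hl{norm family} $N$ consists of a norm $N_n$ on $\reals^n$ for each $n$, invariant under permutations of coordinates, such that $N_n(v)\leq N_n(w)$ whenever $0\leq v\leq w$. We usually omit the subscript. The family is \hl{homogeneous} if $N(v^{(k)})=N(v)$ for all $v\geq0$ and $k\geq 1$, where $v^{(k)}$ consists of $k$ copies of $v$.
\end{defn}

\begin{defn}
Let $d$ be a finite-valued metric on $L$. The \hl{score} of $r$ at $x=t_1+\dots+t_n$ is
$$
f_r(x)=\min\bigl\{N\bigl(d(t_1,t_1'),\dots,d(t_n,t_n')\bigr) : t_1'+\dots+t_n'\in\cons_r\bigr\},
$$
where $\min\emptyset=\infty$. The rule $\R(\cons,d^N)$ selects the outcomes of least score. We call it $R$ when the context is clear. If $y\in\cons_r$ then $R(y)=\{r\}$.
\end{defn}

\begin{remark} \label{r:norms}
The rule uses only nonnegative vectors, and it is unchanged if any $N_n$ is rescaled. We therefore identify families that agree on nonnegative vectors, and normalize so that $N(\one)=1$, where $\one=\one_n=(1,\dots,1)$. Thus $\ell^p$ denotes the homogeneous family $(\frac1n\sum_i |v_i|^p)^{1/p}$, and $d^p$ abbreviates $d^{\ell^p}$.

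Let $v,w\geq0$ have the same length. Say that $w$ \emph{weakly majorizes} $v$ if, for each $j$, the $j$ largest entries of $w$ sum to at least as much as the $j$ largest entries of $v$. In that case $N(w)\geq N(v)$, as for every symmetric, convex, nondecreasing function \cite[Chapter 3]{MOA}. In particular $N(w)$ is at least the mean of the entries of $w$.
\end{remark}

\subsection{Some test metrics}

\begin{remark} \label{r:restrict}
We often specify a metric only on a subset $S$ of $L$. It is extended by putting all remaining pairs of distinct rankings at a large distance $\Omega$. Suppose that (P1) holds and that we consider finitely many elections on $S$. Each is within the diameter of $S$ of a constant election on $S$. So for large $\Omega$ all nearest consensus elections are on $S$, and we may compute winners as if no other rankings existed.
\end{remark}

\begin{defn}
The \hl{discrete metric} $d_H$ puts distinct rankings at distance $1$. For $o\in O$ and $0<\varepsilon\leq1$, the \hl{star metric} $d_{o,\varepsilon}$ puts distinct rankings of the same block at distance $\varepsilon$. It puts rankings of different blocks at distance $1$ if one of them is in $T_o$, and at distance $2$ otherwise. We write $d_o$ for $d_{o,1}$.
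\end{defn}

The following construction will be used for both homogeneity and consistency. Let $\mu_n$ be the least value of $y(r)$ over all $r\in O$ and all $y\in\cons_r$ of size $n$. A proper consensus is unanimous at size $n$ exactly when $\mu_n=n$.

\begin{prop} \label{prop:test}
Let $\cons$ be proper, let $N$ be a norm family, and suppose that $n/2<\mu_n<n$. There are outcomes $r\neq o$ and an election $x$ of size $n$ such that
\begin{enumerate}[(i)]
\item $x(r)=\lfloor n/2\rfloor$, $x(o)\geq1$ and $x(r)+x(o)<n$;
\item $r$ wins at $x$ under $d_{o,\varepsilon}$, for every $\varepsilon$;
\item every winner at $x$ under $d_o$ is a winner at $x$ under $d_H$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $y\in\cons_r$ of size $n$ with $y(r)=\mu_n$. Since $|O|\geq3$, we can choose $o\neq r$ so that $y$ has a vote outside $T_r\cup T_o$. Put $i=\lfloor n/2\rfloor$, and form $x$ by changing $\mu_n-i$ votes of $y$ from $T_r$ to $T_o$. Then (i) holds, so each block other than $T_r$ contains at most $n-i-1\leq i$ votes of $x$.

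To reach any consensus election from $x$, at least $\mu_n-i$ votes must therefore change block. Under $d_H$ or $d_{o,\varepsilon}$, every score is thus at least the norm $\beta$ of a $0/1$ vector of length $n$ with $\mu_n-i$ ones. Changing $x$ back to $y$ shows that $r$ has score $\beta$ under each of these metrics. This gives (ii), and (iii) follows because $d_H\leq d_o$.
\end{proof}

\section{Hereditary consensuses} \label{s:hered}

\begin{defn}
A consensus is \hl{hereditary} if $y\in\cons_r$ and $\supp z\subseteq\supp y$ imply $z\in\cons_r$. Equivalently, each $\cons_r$ is closed under cloning one voter, and under deleting one voter when another remains.
\end{defn}

\begin{remark}
The VMP of \cite{HW} asks for nearest elections in $\cons_r$ in which each vote $t$ moves by an amount $\delta(t,r)$ depending only on $t$ and $r$. For a metric and a norm, this forces $\cons_r$ to consist of all elections on $\{t:\delta(t,r)=0\}$. So the VMP implies that $\cons$ is hereditary, and the only proper consensus with the VMP is $\sunam^s$.

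A proper hereditary consensus is unanimous, because each vote of $y\in\cons_r$ is by itself a member of $\cons_r$.
\end{remark}

\begin{eg}
Let $s=1$ and $m\geq4$. Require all voters to have the same favourite, and add one of the following conditions: the votes are identical; any two votes differ by at most two adjacent swaps; the election is single-peaked on some axis. Each choice gives a proper hereditary consensus without the VMP. The first is the strong unanimity consensus of \cite{EFS2015}.
\end{eg}

\begin{prop} \label{prop:suff}
Let $\cons$ be hereditary, $N$ a homogeneous norm family and $d$ a metric.
\begin{enumerate}[(i)]
\item $\R(\cons,d^N)$ is homogeneous.
\item If $N_n(1,0,\dots,0)\to0$ as $n\to\infty$, then $\R(\cons,d^N)$ is continuous.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Sigma_r$ be the finite set of supports of members of $\cons_r$. Then $\cons_r$ consists of the elections that are on some $U\in\Sigma_r$. By monotonicity of $N$,
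\begin{equation} \label{eq:score}
f_r(t_1+\dots+t_n)=\min_{U\in\Sigma_r}N\bigl(d(t_1,U),\dots,d(t_n,U)\bigr).
\end{equation}
Hence $f_r(kx)=f_r(x)$, which gives (i).

For (ii), fix $U$. Let $v\in\reals^n$ and $v'\in\reals^{n'}$ list the distances to $U$ of the votes of $x$ and $x'$. The vectors $(v^{(k)},v')^{(n)}$ and $v^{(kn+n')}$ have the same length $l=n(kn+n')$, and after reordering they differ in at most $nn'$ entries. So
$$
|N(v^{(k)},v')-N(v)|\leq nn'\,(\max d)\,N_l(1,0,\dots,0).
$$
Thus $f_r(kx+x')\to f_r(x)$ for each $r$, and a unique winner at $x$ remains the unique winner for large $k$.
\end{proof}

\begin{eg} \label{eg:infty}
Homogeneity of the norm is not enough for continuity or for consistency, even with the VMP. Let $R=\R(\sunam^s,d_H^\infty)$ and $[t]\neq[t']$. Then $R(t)=\{[t]\}$, while $R(kt+t')=O$ for all $k\geq1$. So $R$ satisfies neither axiom, and $p=\infty$ must be removed from the corollaries in \cite[Sections 6.2, 6.3]{HW}.

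For a strictly monotone example, take $m=3$, $\cons=\sunam^1$, the adjacent swap metric, and the average of $\ell^1$ and $\ell^\infty$. Candidate $c_2$ is the unique winner at $c_1c_2c_3+c_3c_2c_1$, and all candidates tie at $c_1c_2c_3+c_2c_3c_1+c_3c_1c_2$. All candidates also tie at the sum, contrary to consistency.
\end{eg}

\section{Homogeneity} \label{s:homog}

We now prove the converse of Proposition~\ref{prop:suff}(i) for $\ell^p$ norms. Propositions~\ref{prop:gap}--\ref{prop:hered} assume the following.
\begin{itemize}
\item[(H)] $\cons$ is proper, and $\R(\cons,d^1)$ is homogeneous for every metric $d$ on $L$.
\end{itemize}
In their proofs we drop the factor $1/n$, so the cost of converting one election into another is the total distance moved by the votes.

We often use three rankings $a,b,c$ from different blocks, with the metric $d(t,t')=w_t+w_{t'}$ for $t\neq t'$. The \emph{weights} $w_a,w_b,w_c$ are nonnegative and at most one is zero. The distance between elections $x,y$ of equal size on $\{a,b,c\}$ is then $\sum_t w_t|x_t-y_t|$. If $\cons$ is unanimous at size $|x|$, the only consensus elections of this size on $\{a,b,c\}$ are constant. In that case
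\begin{equation} \label{eq:three}
R(x)=\bigl\{[t] : t\in\{a,b,c\}\text{ minimizes } w_t(|x|-2x_t)\bigr\}.
\end{equation}

\subsection{Evenly split elections}

Homogeneity transfers our knowledge of two-voter elections to their multiples. This already constrains the consensus at each even size.

\begin{prop} \label{prop:gap}
Assume \textnormal{(H)} and let $n=2k$. There is an integer $g=g_n$ with $1\leq g\leq k$ such that, for all rankings $a,b,c$ from different blocks, the following hold.
\begin{enumerate}[(i)]
\item $|y(r)-k|\geq g$ for every consensus election $y$ of size $n$ and every $r\in O$.
\item The two elections $k(a+b)\pm g(a-b)$ belong to $\cons_{[a]}\cup\cons_{[b]}$.
\item $(k-g)a+(k-g)b+2gc\in\cons_{[c]}$.
\item Either $g\leq k/3$, or $\cons$ is unanimous at size $n$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $a$ and $b$. Let $\delta(t,t')$ be $1$ if exactly one of $t,t'$ lies in $T_{[a]}$, and $0$ otherwise. Let $d_0$ be the metric with $d_0(a,b)=2$ and all other nonzero distances equal to $3$. By (P2), every conversion of $a+b$ into a consensus election has $\delta$-cost $1$. So for $\eta>0$ the metric $\delta+\eta d_0$ has two properties. Its triangle inequalities are strict for distinct points, and $2a$ and $2b$ are strictly nearer to $a+b$ than all other consensus elections. Both survive small perturbations. Hence there are metrics $d$ arbitrarily close to $\delta$ that have both properties, and whose values on unordered pairs of distinct rankings are linearly independent over $\mathbb{Q}$.

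For such a $d$, homogeneity gives $R(k(a+b))=\{[a],[b]\}$. Take cheapest conversions of $k(a+b)$ into members of $\cons_{[a]}$ and of $\cons_{[b]}$. Their costs are equal, so they use each unordered pair of rankings equally often. Every change starts at $a$ or $b$, so its direction is determined by the pair unless the pair is $\{a,b\}$. By the strict triangle inequalities, a cheapest conversion never changes one vote into a ranking and another vote out of that ranking.

The two conversions end at different elections. Therefore one makes $g\geq1$ changes from $b$ to $a$ and none out of $a$, while the other makes $g$ changes from $a$ to $b$ and none out of $b$. Any further change would be common to both, so there are none. This proves (ii) for this $g$. By minimality of the cost, $g$ is the least $h\geq1$ for which one of $k(a+b)\pm h(a-b)$ is a consensus election. So $g$ is independent of $d$ and symmetric in $a$ and $b$.

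Every consensus election $y$ of size $n$ is at distance at least $g\,d(a,b)$ from $k(a+b)$. Letting $d\to\delta$ gives $|y([a])-k|\geq g$, and equality is attained by (ii). Thus $g=\min_y|y([a])-k|$, and likewise $g=\min_y|y([b])-k|$. It follows that $g$ is the same for all pairs $a,b$, and (i) holds.

For (iii), use the weights $(w_a,w_b,w_c)=(1,1,0)$. Then $[c]$ wins at $a+b$, hence at $k(a+b)$. By (ii), some $y\in\cons_{[c]}$ on $\{a,b,c\}$ therefore has $|y_a-k|+|y_b-k|\leq2g$. By (i) both terms equal $g$. The signs of $y_a-k$ and $y_b-k$ are not opposite, by (ii), and they are not both positive. So $y_a=y_b=k-g$.

Applying (i) to this $y$ and $[c]$ gives $|2g-k|\geq g$, so $g\leq k/3$ or $g=k$. Suppose that $g=k$. By (i), each consensus election of size $n$ is on a single block. It remains to exclude an election $y\in\cons_r$ on $T_o$ with $o\neq r$. Use the star metric $d_o$. If $|O|\geq4$, take $a,b$ in two different blocks other than $T_r$ and $T_o$. Then $y$ is at distance $2k$ from $k(a+b)$, and no election on a single block is nearer. If $|O|=3$, then blocks have two elements. Take $a\in T_o$ with $y_a\geq k$, and $b$ in the third block. Then $y$ is at distance $k$ from $k(a+b)$, again the least possible. In both cases $r$ wins at $k(a+b)$ and loses at $a+b$, a contradiction.
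\end{proof}

\subsection{Unanimity}

To exclude the case $g\leq k/3$, we first treat sizes divisible by a large power of $2$ and then pass to their divisors.

\begin{prop} \label{prop:unan}
Assume \textnormal{(H)}. Then $\cons$ is unanimous.
\end{prop}

\begin{proof}
Fix $a,b,c$ from different blocks. In each step we suppose that $\cons$ is not unanimous at the size $n$ under consideration. For even $n=2k$ this gives $g=g_n\leq k/3$. References (i)--(iii) are to Proposition~\ref{prop:gap}.

\emph{Step 1: $n$ is a power of $2$.} By (P2) and induction, we may assume that $k$ is even and that $\cons$ is unanimous at size $k$. Let $x=ka+(k-2g)b+2gc$ and let all weights be $1$. By (i), each consensus election is at distance at least $2g$ from $x$. The election in (iii) is at distance exactly $2g$, so $[c]\in R(x)$. But $x/2$ is an election of size $k$, and \eqref{eq:three} gives $R(x/2)=\{[a]\}$. This contradicts homogeneity.

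\emph{Step 2: $n=jM$, where $j\geq 1$ and $M\geq6j+6$ is a power of $2$.} Put $i=\lfloor(k-g)/j\rfloor$. Since $2k/3\leq k-g<k$, we have $2j+2\leq i\leq M/2-1$. Let
$$
x=(M/2-1)\,a+(M/2+1-i)\,b+i\,c,
$$
an election of size $M$. Take $w_a=\theta\in\{i-2,i\}$, $w_b=1$ and $w_c$ large. The three quantities in \eqref{eq:three} are $2\theta$, $2(i-1)$ and at least $2w_c$. By Step 1, $R(x)=\{[a]\}$ for $\theta=i-2$ and $R(x)=\{[b]\}$ for $\theta=i$.

Now consider $jx$. For a consensus election $y$ of size $n$ on $\{a,b,c\}$, write $\Delta=y-jx$, and let $\gamma$ be the least value of $|\Delta_c|$. By (ii) for the pair $a,c$, some $y$ has $y_c=k-g$, so $\gamma<j$. For large $w_c$, every nearest $y$ has $|\Delta_c|=\gamma$. Whenever $|\Delta_c|=\gamma$, the number $\xi=|\Delta_b|-|\Delta_a|$ lies in $[-\gamma,\gamma]$, and the distance from $jx$ to $y$ is
$$
w_c\gamma+(\theta+1)|\Delta_a|+\xi .
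$$
Both values of $\theta$ satisfy $\theta+1>2\gamma$. So in both cases the nearest $y$ are found by first minimizing the integer $|\Delta_a|$ and then minimizing $\xi$. Thus $R(jx)$ is the same for the two values of $\theta$, contradicting homogeneity.

\emph{Step 3: $n$ is even.} The election $y$ in (iii) has winner $[c]$ under every metric, and $y_c<n/2$. By Step 2, $\cons$ is unanimous at size $Mn$ for some $M$. If $w_a=w_b=1$ and $w_c$ is large, then \eqref{eq:three} shows that $[c]$ loses at $My$, a contradiction.

\emph{Step 4: $n$ is odd.} There are outcomes $r\neq o$ and an election $x$ of size $n$ with $x(r)<n/2$, at which $r$ wins under every $d_{o,\varepsilon}$. Indeed, if $\mu_n<n/2$ we take a consensus election attaining $\mu_n$, and otherwise we use Proposition~\ref{prop:test}. By Step 3, $\cons$ is unanimous at size $2n$. Hence, as $\varepsilon\to0$,
$$
f_o(2x)\to2\bigl(n-x(o)\bigr),\qquad f_r(2x)\to2\bigl(2n-x(o)-2x(r)\bigr).
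$$
The second limit is larger. So $r$ loses at $2x$ for small $\varepsilon$, a contradiction.
\end{proof}

\subsection{Deleting and cloning voters}

It remains to determine which elections on $T_r$ belong to $\cons_r$. Fix distinct outcomes $r,o,o'$. Using bijections between the blocks, identify $T_r\cup T_o\cup T_{o'}$ with $T_r\times\{r,o,o'\}$, where $t\in T_r$ corresponds to $(t,r)$.

For an election $z$ on $T_r$, let $\psi(z)$ be the least number of votes that must be changed to reach $\cons_r$. For nonempty $U\subseteq T_r$, let $\chi_U(z)$ be the least number that must be changed to reach an election on $U$ whose copy in $T_o$ belongs to $\cons_o$. Put $D_U=\chi_U-\psi$.

\begin{prop} \label{prop:measure}
Assume \textnormal{(H)}. Let $z$ be an election on $T_r$ of size $n\geq3$ with at least two votes in $U$. If $D_U(k_0z)\geq0$ for some $k_0\geq1$, then $D_U(kz)/k$ is the same for all $k\geq1$.
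\end{prop}

\begin{proof}
Write $n=2i+e$ with $i\geq1$ and $e\in\{1,2\}$. Put $\varepsilon=1/(2n)$ and
$$
\rho(r,o)=1,\qquad\rho(o,o')=2,\qquad\rho(r,o')=\lambda:=3-\frac ei+\frac{\varepsilon D_U(k_0z)}{k_0i}.
$$
Since $0\leq D_U(k_0z)\leq k_0n$, we have $1\leq\lambda\leq3$, so $\rho$ is a metric on $\{r,o,o'\}$. We use only the rankings in $(T_r\times\{r,o'\})\cup(U\times\{o\})$. Their distance is $\varepsilon d_H$ in the first coordinate plus $\rho$ in the second.

Form $x$ from $z$ by giving second coordinate $o$ to $e$ votes in $U$, second coordinate $r$ to $i$ other votes, and second coordinate $o'$ to the remaining $i$ votes. Since $\cons$ is unanimous, only $r,o,o'$ can win at $kx$, and
\begin{align*}
f_r(kx)&=k(i\lambda+e)+\varepsilon\psi(kz),\\
f_o(kx)&=3ki+\varepsilon\chi_U(kz),\\
f_{o'}(kx)&\geq k(i\lambda+2e).
\end{align*}
As $\varepsilon\psi(kz)\leq k/2$, the outcome $o'$ loses. Moreover
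$$
f_o(kx)-f_r(kx)=\varepsilon k\left(\frac{D_U(kz)}{k}-\frac{D_U(k_0z)}{k_0}\right).
$$
So $r$ and $o$ both win at $k_0x$. By homogeneity both win at $kx$, which proves the claim.
\end{proof}

\begin{prop} \label{prop:hered}
Assume \textnormal{(H)}. Then $\cons$ is hereditary.
\end{prop}

\begin{proof}
Call an election \emph{repetitive} if it has size at least $3$ and some ranking occurs in it at least twice. Let $z$ on $T_r$ be repetitive, with $z_t\geq 2$, and take $U=\{t\}$. By (P1), $\chi_U(kz)=k(|z|-z_t)\geq\psi(kz)$. Proposition~\ref{prop:measure} then gives
\begin{equation} \label{eq:psi}
\psi(kz)=k\psi(z)\qquad\text{for all }k\geq1.
\end{equation}

Let $y\in\cons_r$ be repetitive of size $n$, let $t\in\supp y$, and suppose that $z=y\pm t$ is repetitive. By \eqref{eq:psi}, $(n\pm1)y\in\cons_r$. Since $nz-(n\pm1)y=\pm(nt-y)$, we can reach this election from $nz$ by changing $n-y_t$ votes. Hence
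$$
n\psi(z)=\psi(nz)\leq n-y_t<n.
$$
As $\psi(z)$ is an integer, $z\in\cons_r$. Now let $z$ be any repetitive election with $\supp z\subseteq\supp y$. We can pass from $y$ to $y+z$ and then to $z$ one vote at a time, through repetitive elections, so $z\in\cons_r$. This proves the hereditary property among repetitive elections, for every outcome $r$.

Four times any election is repetitive. It therefore suffices to show, for every $z$ on $T_r$, that $z\in\cons_r$ if and only if $2z\in\cons_r$. For constant $z$ this is (P1), and for repetitive $z$ it is \eqref{eq:psi}. Two cases remain.

Suppose that $z$ consists of $n\geq3$ distinct votes, and let $U$ consist of two of them. Elections of size at least $3$ on $U\times\{o\}$ are repetitive, so $\cons_o$ contains either all of them or only the constant ones. Accordingly $\chi_U(kz)=k(n-2)$ for all $k$, or $\chi_U(kz)=k(n-1)$ for all $k$. If $\psi(k_0z)=0$ for some $k_0\in\{1,2\}$, then Proposition~\ref{prop:measure} applies and gives $\psi(z)=\psi(2z)=0$.

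Finally let $z=t+t'$ with $t\neq t'$. Use the rankings in $(T_r\times\{r\})\cup\{(t,o)\}$, with distance equal to the number of differing coordinates. For $x=(t,o)+(t',r)$ we have $f_r(kx)=k+\psi(kz)$ and $f_o(kx)=2k$. By homogeneity, $\psi(z)<1$ if and only if $\psi(2z)<2$. Any election obtained from $2z$ by changing at most one vote is repetitive and contains both $t$ and $t'$. So $\psi(2z)<2$ if and only if $2z\in\cons_r$.
\end{proof}

\begin{thm} \label{thm:homog}
Let $\cons$ be a proper consensus on a fixed set of $m\geq3$ candidates, and let $1\leq p<\infty$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\R(\cons,d^p)$ is homogeneous for every metric $d$.
\item $\R(\cons,d^p)$ is homogeneous and continuous for every metric $d$.
\item $\cons$ is hereditary.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:suff} shows that (iii) implies (ii), which implies (i). Assume (i). For any metric $d$, the function $\hat d(t,t')=d(t,t')^{1/p}$ is a metric, and $\R(\cons,\hat d^{\,p})=\R(\cons,d^1)$. So (H) holds, and Proposition~\ref{prop:hered} gives (iii).
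\end{proof}

\begin{cor}
Let $m\geq3$, $1\leq s\leq m$ and $1\leq p<\infty$. For each qualified majority or qualified Condorcet consensus $\cons$, there is a metric $d$ such that $\R(\cons,d^p)$ is not homogeneous. \qed
\end{cor}

\begin{remark} \label{r:proper}
Condition (P2) cannot be dropped. Assign \emph{every} election $x$ to the outcome maximizing $x(r)$, with ties broken by a fixed order. This consensus satisfies (P1) and is not hereditary. Under every metric and norm it rationalizes itself, and it is consistent. The assumption $m\geq3$ is also needed, since with two candidates the majority consensus always yields majority rule.
\end{remark}

Nor does Theorem~\ref{thm:homog} extend to arbitrary norm families.

\begin{eg} \label{eg:twothirds}
Let $\cons_r=\{x:x(r)\geq\frac23|x|\}$, which defines a proper consensus that is not hereditary. Given $n$, put $\mu=\lceil2n/3\rceil$ and
$$
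\omega_i=\int_{(i-1)/n}^{\min(i/n,\,2/3)}(2/3-\xi)^{-1/2}\,d\xi\qquad(1\leq i\leq\mu).
$$
These numbers are nondecreasing. For the last step, note that $\theta=2/3-(\mu-1)/n\geq1/(3n)$, so that $\sqrt{\theta+1/n}-\sqrt\theta\leq\sqrt\theta$. Let $N_n(v)$ be the average, with weights $\omega_1,\dots,\omega_\mu$, of the $\mu$ largest of the $|v_j|$ listed in increasing order. By the rearrangement inequality, $N$ is a norm family.

The cheapest way to reach $\cons_r$ is to move the $\mu$ votes nearest to $T_r$. So $f_r(x)$ is a fixed multiple of $\int_0^{2/3}Q(\xi)(2/3-\xi)^{-1/2}\,d\xi$, where $Q$ is the quantile function of the distances of the votes to $T_r$. This is a continuous function of $x/|x|$. Hence the rule is homogeneous and continuous for every metric.
\end{eg}

\section{Norms} \label{s:norms}

With $m$ fixed, a rule evaluates the norm only at vectors with a bounded number of distinct entries. To determine the norm we let $m$ vary, as the framework of \cite{HW} does.

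\begin{defn}
A \hl{consensus notion} $\cons$ specifies, for each $m$ in some infinite set of integers $m\geq3$, a value $s=s(m)$ and a consensus on $m$ candidates. It is proper, unanimous or hereditary if each of these consensuses is. The pair $(\cons,N)$ satisfies an axiom \hl{universally} if $\R(\cons,d^N)$ satisfies it for each such $m$ and every metric $d$.
\end{defn}

\begin{remark} \label{r:space}
Let $\cons$ be a proper unanimous consensus notion and $X$ a finite metric space. For large $m$ we can identify the points of $X$ with rankings from different blocks, and also with the outcomes of those blocks. Extend the metric as in Remark~\ref{r:restrict}, with $\Omega$ greater than the diameter of $X$. At an election $t_1+\dots+t_n$ on $X$, of any size, the score of $o\in X$ is then $N(d(t_1,o),\dots,d(t_n,o))$. Every other outcome has score $\Omega$ and loses. So we may test the axioms on arbitrary finite metric spaces.
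\end{remark}

The triangle inequality prevents us from making two arbitrary vectors compete, but we can do so for nearby vectors.

\begin{prop} \label{prop:realize}
Let $v\in\reals^n$ have positive entries. For every $w$ sufficiently close to $v$, there is a metric space $\{r,r',t_1,\dots,t_n\}$ with $d(t_i,r)=v_i$ and $d(t_i,r')=w_i$ that has the following property. In the setting of Remark~\ref{r:space}, only $r$ and $r'$ can win at an election $\sum_{i\in I}t_i$ with $I\subseteq\{1,\dots,n\}$ and $|I|\geq3$.
\end{prop}

\begin{proof}
Let $\nu=\min_iv_i$ and $\delta=\nu/(4n)$, and suppose that $|w_i-v_i|\leq\delta$ for all $i$. Take the shortest path metric of the graph with edges $t_ir$, $t_ir'$ and $rr'$ of lengths $v_i$, $w_i$ and $\delta$. Each edge is a shortest path, and $d(t_i,t_j)\geq v_i+v_j-2\delta$ for $i\neq j$.

Fix $I$ and $j$, and let $q=(d(t_i,t_j))_{i\in I}$. For each nonempty $J\subseteq I$, some $|J|$ entries of $q$ have sum at least $\sum_{i\in J}v_i+\nu-2n\delta$. If $j\notin J$, use the entries indexed by $J$. If $j\in J\neq I$, replace $j$ by an element of $I\setminus J$. If $j\in J=I$, use all entries, noting that $(|I|-2)v_j\geq\nu$. Since $\nu>2n\delta$, the vector $q$ weakly majorizes $(1+\eta)(v_i)_{i\in I}$ for some $\eta>0$. By Remark~\ref{r:norms}, $t_j$ has a larger score than $r$.
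\end{proof}

\begin{remark} \label{r:connected}
Let $F$ be a function on the positive vectors of $\reals^n$. Suppose that each $v$ has a neighbourhood in which $N(w)=N(v)$ implies $F(w)=F(v)$. Each level set of $N$ in the open positive orthant is connected, being the image of that orthant under radial projection. So $F$ is constant on it, that is, $F(v)=F(N(v)\one)$.
\end{remark}

\begin{thm} \label{thm:norms}
Let $\cons$ be a proper hereditary consensus notion and $N$ a norm family.
\begin{enumerate}[(i)]
\item $(\cons,N)$ is universally homogeneous if and only if $N$ is homogeneous.
\item $(\cons,N)$ is universally homogeneous and continuous if and only if $N$ is homogeneous and $N_n(1,0,\dots,0)\to0$.
\end{enumerate}
The ``only if'' statements hold for every proper unanimous consensus notion.
\end{thm}

\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. Let $\cons$ be proper and unanimous, and assume universal homogeneity. By continuity of norms, it suffices to prove $N(v^{(k)})=N(v)$ for positive $v\in\reals^n$. For $n=1$ this is our normalization.

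For $n=2$, put $\lambda=N(v)/N(1,0)$. Then $\max(v_1,v_2)\leq\lambda\leq v_1+v_2$, so there is a metric with $d(a,c)=v_1$, $d(b,c)=v_2$ and $d(a,b)=\lambda$. All three points win at $a+b$, hence at $k(a+b)$. Thus $N(v^{(k)})=\lambda N((1,0)^{(k)})$. The ratio $N(v^{(k)})/N(v)$ is therefore independent of $v$, and it equals $1$ at $v=\one$.

For $n\geq3$, let $w$ be close to $v$ with $N(w)=N(v)$. In the space of Proposition~\ref{prop:realize}, both $r$ and $r'$ win at $\sum_it_i$, hence at $k\sum_it_i$. So $N(w^{(k)})=N(v^{(k)})$. Remark~\ref{r:connected} gives $N(v^{(k)})=N(v)$, proving (i).

For (ii), suppose that $N$ is homogeneous and that $N_n(1,0,\dots,0)$ does not tend to $0$. Replicating vectors to a common length shows that this sequence is nonincreasing, so it has a limit $\eta>0$. For the same reason $G(h)=\lim_nN(\one_n,h)$ exists for each $h\geq1$, and $G(h)\geq\eta h$. So there are an integer $h\geq1$ and $\varepsilon\in(0,1)$ with $(1+\varepsilon)G(h)<G(h+1)$.

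Take the shortest path metric on $\{r,r',t_1,t_2,t_3,b\}$ with edges $t_ir$, $t_ir'$, $rr'$ and $r'b$ of lengths $1$, $1+\varepsilon$, $1$ and $h$. At $x=t_1+t_2+t_3$, the score of $r$ is $1$, those of $r'$ and $b$ exceed $1$, and that of $t_i$ is $N(0,2,2)\geq4/3$. So $R(x)=\{r\}$. However,
$$
f_r(kx+b)\to G(h+1),\qquad f_{r'}(kx+b)\leq(1+\varepsilon)N(\one_{3k},h)\to(1+\varepsilon)G(h).
$$
Thus $r$ loses at $kx+b$ for all large $k$, and continuity fails.
\end{proof}

\section{Consistency} \label{s:consist}

Under consistency, no choice of norm can compensate for the consensus as it did in Example~\ref{eg:twothirds}. We show this by splitting an election into pairs of votes with a common winner, a device familiar from the axiomatic study of medians \cite{MMR}.

\begin{prop} \label{prop:consist unan}
Let $\cons$ be a proper consensus on $m\geq3$ candidates and $N$ any norm family. Suppose that $\R(\cons,d^N)$ is consistent for $d=d_H$ and for each star metric $d=d_o$. Then $N(1,0)<1$ and $\cons$ is unanimous.
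\end{prop}

\begin{proof}
Denote these rules by $R_H$ and $R_o$. Call $t+t'$ a \emph{split pair} if $[t]\neq[t']$. By properness, under each of these metrics the score of $r$ at a split pair is $N(d(t,T_r),d(t',T_r))$.

If $N(1,0)=1$, then $R_H$ selects every outcome at every split pair. For $a,b,c$ from different blocks, consistency would make $R_H(a+b+c)$ equal to both $\{[a]\}$ and $\{[c]\}$. So $N(1,0)<1$, and $R_H(t+t')=\{[t],[t']\}$ at every split pair.

Under $d_o$, the outcome $o$ wins at every split pair. If one vote is in $T_o$, its score $N(1,0)$ is the least possible. Otherwise its score is $N(1,1)$, and every other score is at least $N(2,0)\geq N(1,1)$. By consistency, $o$ wins under $d_o$ at every sum of split pairs and single votes from $T_o$. It is the unique winner if there is at least one such single vote.

Now suppose that $\mu_n<n$. First let $\mu_n\leq n/2$. Take $y\in\cons_r$ of size $n$ with $y(r)=\mu_n$, and choose $o\neq r$ maximizing $y(o)$. If $y(o)\geq n/2$, pair each vote outside $T_o$ with a vote in $T_o$. Otherwise each block has at most $\lfloor n/2\rfloor$ votes. Set aside one vote in $T_o$ if $n$ is odd, list the others block by block, and pair the $i$th with the $(i+\lfloor n/2\rfloor)$th. In either case $y$ is a sum of split pairs and single votes from $T_o$. So $o\in R_o(y)=\{r\}$, a contradiction.

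If $\mu_n>n/2$, take $r,o,x$ from Proposition~\ref{prop:test}. Pair each vote of $x$ in $T_r$ with a vote outside $T_r$, leaving over one vote in $T_o$ if $n$ is odd. For odd $n$ we get $R_o(x)=\{o\}$, although $r\in R_o(x)$. For even $n$ we get $o\in R_o(x)\subseteq R_H(x)$. But $x$ meets at least two blocks other than $T_r$, so consistency applied to the same pairs gives $R_H(x)=\{r\}$. This is again a contradiction.
\end{proof}

\begin{prop} \label{prop:consist p}
Let $\cons$ be a proper consensus on a fixed set of $m\geq3$ candidates, and let $1\leq p<\infty$. Then $\R(\cons,d^p)$ is consistent for every metric $d$ if and only if $\cons=\sunam^s$.
\end{prop}

\begin{proof}
Sufficiency is known \cite{EFS2015, HW}: by \eqref{eq:score}, the winners minimize $\sum_tx_t\,d(t,T_r)^p$, which is additive in $x$.

Conversely, consistency implies homogeneity, so $\cons$ is hereditary and unanimous by Theorem~\ref{thm:homog}. Let $z$ contain each ranking of $T_r$ once, let $b\notin T_r$, and use $d_H$. Both $r$ and $[b]$ win at $t+b$ for each $t\in T_r$, so both win at $z+|z|b$. From this election we can reach $\cons_{[b]}$ by changing $|z|$ votes. So we can also reach $\cons_r$ by changing at most $|z|$ votes, and these must be exactly the copies of $b$. Hence $\cons_r$ contains an election with support $T_r$, and therefore all elections on $T_r$.
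\end{proof}

We can now prove the main result. The identity \eqref{eq:decomp} in its proof is the decomposability property in the theory of means of Kolmogorov and Nagumo \cite{Kolm, Nagu}. The passage from such an identity to $\ell^p$ is classical (compare Bohnenblust \cite{Bohn}), and we include it for completeness.

\begin{thm} \label{thm:consist}
Let $\cons$ be a proper consensus notion and $N$ a norm family. Then $(\cons,N)$ is universally consistent if and only if $\cons=\sunam^s$ for each $m$, and $N=\ell^p$ for some $p$ with $1\leq p<\infty$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:consist p}, it suffices to show that universal consistency implies $N=\ell^p$ with $p<\infty$. By Proposition~\ref{prop:consist unan}, $\cons$ is unanimous and $N(1,0)<1$. By Theorem~\ref{thm:norms}, $N$ is homogeneous.

Let $v$ and $u$ be positive vectors, each of length at least $3$, and let $w$ be close to $v$ with $N(w)=N(v)$. Apply Proposition~\ref{prop:realize} to the concatenations $(v,u)$ and $(w,u)$. Let $x$ and $x'$ consist of the votes corresponding to $v$ and to $u$. Then $R(x)=R(x')=\{r,r'\}$. By consistency $R(x+x')=\{r,r'\}$, so $N(v,u)=N(w,u)$. Remark~\ref{r:connected} yields
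\begin{equation} \label{eq:decomp}
N(v,u)=N\bigl(N(v)\one,u\bigr),
\end{equation}
where $\one$ has the length of $v$. By continuity this holds for nonnegative vectors. Applying it to $v^{(3)}$ and $u^{(3)}$ removes the restriction on lengths.

For rational $q\in(0,1]$, let $\phi(q)$ be the norm of a $0/1$ vector whose proportion of ones is $q$. Since $N$ is homogeneous, $\phi$ is well defined and nondecreasing. Taking $v$ to be a $0/1$ vector and $u=0$ in \eqref{eq:decomp} gives $\phi(qq')=\phi(q)\phi(q')$. We have $1/2\leq\phi(1/2)<1$, so $\phi(1/2)=2^{-1/p}$ with $1\leq p<\infty$. Placing $q^j$ between consecutive powers of $1/2$ shows that $(\phi(q)/q^{1/p})^j$ lies in $[1/2,2]$ for every $j\geq1$. Hence $\phi(q)=q^{1/p}$.

Now let $v_i=q_i^{1/p}$ for $1\leq i\leq n$, where the $q_i\in(0,1]$ are rational with common denominator $k$. In $v^{(k)}$, replace the $k$ copies of each $v_i$ by a $0/1$ vector of length $k$ with $kq_i$ ones. By \eqref{eq:decomp} the norm does not change, so
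$$
N(v)=\phi\Bigl(\frac1n\sum_iq_i\Bigr)=\Bigl(\frac1n\sum_iv_i^p\Bigr)^{1/p}.
$$
Such vectors are dense in $[0,1]^n$. By continuity and scaling, $N=\ell^p$.
\end{proof}

\begin{cor}
If $\cons$ is a proper consensus notion and $(\cons,N)$ is universally consistent, then $(\cons,N)$ is universally continuous. \qed
\end{cor}

\section{Conclusions and future work} \label{s:conc}

Hadjibeyli and Wilson recommended the rules $\R(\sunam^s,d^p)$ for further study. Theorem~\ref{thm:consist} shows that, with $p<\infty$, these are the only votewise rules based on a proper consensus notion whose consistency is guaranteed by the consensus and norm alone. If only homogeneity and continuity are wanted, there is considerably more freedom. Any hereditary consensus may be combined with any homogeneous norm family in which the weight of a single voter tends to zero.

Several questions remain. Our necessity proofs use non-neutral metrics, and we do not know whether neutral metrics suffice when the consensus is neutral. The consensus in Remark~\ref{r:proper} is not neutral, so it is possible that neutrality could replace (P2) in Theorem~\ref{thm:consist}. We have characterized continuity only in the presence of homogeneity. Finally, Example~\ref{eg:twothirds} shows that the universally homogeneous pairs $(\cons,N)$ include some in which the consensus is not hereditary, and it would be interesting to describe them all.

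\begin{thebibliography}{99}

\bibitem{Bohn} F. Bohnenblust. An axiomatic characterization of $L_p$-spaces. \emph{Duke Mathematical Journal} 6 (1940), 627--640.

\bibitem{CaNi1986} D. E. Campbell and S. I. Nitzan. Social compromise and social metrics. \emph{Social Choice and Welfare} 3 (1986), 1--16.

\bibitem{EFS2011} E. Elkind, P. Faliszewski and A. Slinko. Homogeneity and monotonicity of distance-rationalizable voting rules. In: \emph{Proceedings of AAMAS 2011}.

\bibitem{EFS2015} E. Elkind, P. Faliszewski and A. Slinko. Distance rationalization of voting rules. \emph{Social Choice and Welfare} 45 (2015), 345--377.

\bibitem{Fish1977} P. C. Fishburn. Condorcet social choice functions. \emph{SIAM Journal on Applied Mathematics} 33 (1977), 469--489.

\bibitem{HW} B. Hadjibeyli and M. C. Wilson. Distance rationalization of social rules. arXiv:1610.01902 (2016).

\bibitem{Kolm} A. N. Kolmogorov. Sur la notion de la moyenne. \emph{Atti della Accademia Nazionale dei Lincei} 12 (1930), 388--391.

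\bibitem{LeNi1985} E. Lerer and S. Nitzan. Some general results on the metric rationalization for social decision rules. \emph{Journal of Economic Theory} 37 (1985), 191--201.

\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, 2011.

\bibitem{MMR} F. R. McMorris, H. M. Mulder and F. S. Roberts. The median procedure on median graphs. \emph{Discrete Applied Mathematics} 84 (1998), 165--181.

\bibitem{Nagu} M. Nagumo. \"Uber eine Klasse der Mittelwerte. \emph{Japanese Journal of Mathematics} 7 (1930), 71--79.

\bibitem{Nitz1981} S. Nitzan. Some measures of closeness to unanimity and their implications. \emph{Theory and Decision} 13 (1981), 129--138.

\bibitem{Youn1975} H. P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} 28 (1975), 824--838.

\end{thebibliography}

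\end{document}
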